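# Necessary and Sufficient Bias for Maximum Likelihood Adaptive Control of Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

A controller that acts optimally for its maximum likelihood estimate can settle forever on a poor policy, because it identifies only the closed loop that it is running (Borkar and Varaiya, 1979). Kumar and Becker (1982) removed this obstacle by biasing the likelihood toward models with a large optimal reward. On a finite model class, any bias weight $\alpha(t)\to\infty$ with $\alpha(t)=o(t)$ suffices. Later work on this Reward-Biased Maximum Likelihood Estimate (RBMLE), including the regret analysis of Mete et al. (2021), has supplied further sufficient conditions. We determine what is necessary, for compact classes of chains with positive transition probabilities.

An unbounded weight is not enough. The controller can stop sampling an action at the moment its data look most misleading, and so accumulate evidence of order $\log\log t$ against the true model. For every true model we find the exact multiple of $\log\log t$ that the weight must exceed for long-term average optimality on all classes. We also find the exact multiple of $\log t$ needed for logarithmic regret. Finally, for rewards that depend on the state, we characterize all continuous biases that work on every class. Between the second smallest and second largest reward, each is an increasing function of the optimal reward, up to the gap to the second best policy. Outside that range there are others.

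## 1. Introduction

A Markov chain on a finite state space $X$ is controlled by actions from a finite set $U$. Action $u$ in state $x$ earns a known reward $r(x,u)\in[0,1]$ and leads to state $y$ with probability $p(x,y,u)$. The controller knows only that $p$ lies in a class $\Theta$. Write $J(\theta,\pi)$ for the long-term average reward of a stationary policy $\pi$ in the model $\theta$, and $J^\star(\theta)$ for its maximum over $\pi$. A controller is *self-optimizing* if its average reward converges almost surely to $J^\star(p)$. Its *regret* is
$$R(T)=TJ^\star(p)-\mathbb E\sum_{t=1}^T r(x(t),u(t)).$$

Mandl (1974) showed that acting optimally for the maximum likelihood estimate is self-optimizing under an identifiability condition. Without that condition, Borkar and Varaiya (1979) found that the limiting estimate need only be correct along its own optimal policy. Kumar and Becker (1982) observed that such a limit cannot have a larger optimal reward than $p$. They therefore replaced the maximizer of the log-likelihood $L_t$ by
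$$\theta(t)\in\arg\max_{\theta\in\Theta}\{L_t(\theta)+\alpha(t)g(\theta)\},\tag{1}$$
with $g$ an increasing function of $J^\star$. For finite $\Theta$, they proved long-term average optimality whenever $\alpha(t)\to\infty$ and $\alpha(t)=o(t)$.

Kumar and Lin (1982) extended the method, and Borkar (1990) proved that a variant is optimal on compact classes. Regret bounds followed for bandits (Liu et al., 2020; Hung et al., 2020) and linear quadratic systems (Mete et al., 2022). For Markov chains, Mete et al. (2021) state an $O(\log T)$ bound when the coefficient of $\log t$ in $\alpha(t)$ exceeds $|X|^3|U|/(p_{\min}\Delta_{\min})$. Here $p_{\min}$ is the smallest positive transition probability and $\Delta_{\min}$ is the gap between the best and second best policies. Objectives of the form (1) are now also used with function approximation (Liu et al., 2023; Mete et al., 2026).

Mete et al. (2021) argue that a tilt toward larger rewards is unavoidable, but the results above are all sufficient conditions. This paper asks the converse question: *which pairs $(\alpha,g)$ in (1) work?*

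The closest negative results that we know concern controllers with no growing bias. Slivkins et al. (2025) characterize the failure of the greedy rule on finite classes by "decoys", which correspond to our traps. Banihashem et al. (2023) show that a constant amount of optimism leaves a positive probability of failure in bandits.

Our contributions are as follows.

1. We find the critical growth of $\alpha$ for long-term average optimality of RBMLE. It is $c^\star(p)\log\log t$, where $c^\star(p)$ counts ties between actions under *suboptimal* policies. The largest possible value of $c^\star(p)\Delta_{\min}$ is $|X|(|U|-1)-1$. In particular, the growth condition of Kumar and Becker is insufficient on compact classes (Theorem 10).
2. We find the critical coefficient of $\log t$ for logarithmic regret, and the exact worst-case regret exponent below it. The coefficient is at most $1/\Delta_{\min}$, with no factor of $|X|$, $|U|$ or $1/p_{\min}$ (Theorem 13).
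3. For state-dependent rewards, we characterize the pairs $(\alpha,g)$ that work on every compact class, and we determine where this forces $g$ to be a reward bias (Theorems 14 and 15).

## 2. System Model

Let $|X|,|U|\ge2$, and let $\mathcal M$ be the set of models whose transition probabilities are all positive.

**Assumption 1.** $\Theta$ is a compact subset of $\mathcal M$, and $p\in\Theta$.

For a pair $z=(x,u)$, write $\theta(z)$ for the row $\theta(x,\cdot,u)$. Policies are stationary and deterministic, and $z\in\pi$ means $u=\pi(x)$. The transition matrix and reward vector under $\pi$ are $\theta^\pi$ and $r^\pi$.

**Definition 1 (Advantage).** Let $h$ solve $J(\theta,\pi)+h=r^\pi+\theta^\pi h$. This relative value is unique up to a constant. The advantage of $z=(x,u)$ is
$$A_{\theta,\pi}(z)=r(z)+\theta(z)h-h(x)-J(\theta,\pi).$$

If $\mu>0$ is the stationary distribution of $\theta^{\pi'}$, then
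$$J(\theta,\pi')-J(\theta,\pi)=\sum_x\mu(x)A_{\theta,\pi}(x,\pi'(x)).\tag{2}$$
Hence $\pi$ is optimal if and only if $A_{\theta,\pi}\le0$. In that case the optimal policies are those that use only pairs of zero advantage.

**Definition 2 (Gap).** Let $\Delta(\pi)=J^\star(p)-J(p,\pi)$. If $p$ has a suboptimal policy, $\Delta_{\min}(p)$ is the smallest positive gap.

**Definition 3 (Trap).** A model $\theta\in\mathcal M$ is a trap for $p$ through $\pi$ if $\theta^\pi=p^\pi$ and $\pi$ is optimal for $\theta$ but not for $p$. We write $\theta\prec_\pi p$, or simply $\theta\prec p$, and call $\pi$ a trap policy of $p$.

If rewards depend only on the state, every suboptimal $\pi$ is a trap policy: copy the row $p(x,\pi(x))$ to all actions at $x$.

**Definition 4 (Ties).** A pair is tied under $\pi$ if $A_{p,\pi}(z)=0$. Let $\nu(\pi)$ be the number of tied pairs outside $\pi$, and set
$$c^\star(p)=\max_\pi\frac{\nu(\pi)}{\Delta(\pi)},\qquad a^\star(p)=\max_\pi\frac1{\Delta(\pi)}.$$
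The maxima run over the trap policies of $p$, and are zero if there are none.

If $\theta\prec_\pi p$, the common relative value $h$ of $\pi$ is not constant, since otherwise $A_{p,\pi}=A_{\theta,\pi}\le0$. Let $y^+$ maximize $h$, let $y^-$ minimize it, and put
$$v=e_{y^-}-e_{y^+},\qquad\text{so that }vh<0.\tag{3}$$
Adding a small positive multiple of $v$ to each row of $\theta$ outside $\pi$ gives a *strict trap*. In it, every such row has negative advantage and differs from the corresponding row of $p$.

## 3. The Biased-MLE Learning Algorithm

Let $g:\mathcal M\to\mathbb R$ be continuous, and let $\alpha$ be positive and nondecreasing. RBMLE is the case $g=J^\star$. Throughout,
$$c=\limsup_{t\to\infty}\frac{\alpha(t)}{\log\log t}\in[0,\infty].$$

Time is divided into episodes of a fixed length $m\ge2$. At the start $\tau_k$ of episode $k$, the algorithm:

(i) selects a maximizer $\theta_k$ of (1), where $L_t(\theta)=\sum_{s<t}\log\theta(x(s),x(s+1),u(s))$;

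(ii) selects a policy $\pi_k$ that is optimal for $\theta_k$;

(iii) applies $\pi_k$ until the episode ends.

Ties in (i) and (ii) are broken by an arbitrary function of the history. Mete et al. (2021) double the episode lengths. We do not, because one exploratory episode would then occupy a constant fraction of the elapsed time.

Let $n_z(t)$ count the uses of $z$ before $t$, and let $\hat p_t(z)$ be the empirical row. Define
$$\Lambda_t(\theta)=\sum_z n_z(t)\,KL(\hat p_t(z),\theta(z)).$$
Then $L_t(\theta)+\Lambda_t(\theta)$ does not depend on $\theta$. Let $N_\pi(t)$ count the episodes completed before $t$ that used $\pi$.

## 4. Preliminary Results

The lemmas are proved in the appendices. We generate transitions from independent tapes of i.i.d. samples, one tape for each pair. Let $\hat p_{z,n}$ be the empirical distribution of the first $n$ samples for $z$, and let $D_z(n)=n\,KL(\hat p_{z,n},p(z))$. Constants may depend on $p$, $\Theta$, $g$ and $m$. In almost sure statements they may also depend on the sample path.

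**Lemma 5.** Almost surely, $n_z(t)\ge\frac12p_{\min}N_\pi(t)-O(1)$ for all $\pi$ and $z\in\pi$. Moreover, the expected number of episodes with $z\in\pi_k$ and $n_z(\tau_k)\le n$ is at most $(n+1)/p_{\min}$.

For an optimal policy $\pi^\star$, Definition 1 gives
$$\sum_{t\le T}\big(J^\star(p)-r(x(t),u(t))\big)=\sum_z|A_{p,\pi^\star}(z)|\,n_z(T+1)+M_T+O(1),\tag{4}$$
where $M_T$ is a zero-mean martingale with bounded increments. By Lemma 5, the algorithm is therefore self-optimizing exactly when the fraction of suboptimal episodes tends to zero almost surely.

**Lemma 6.**

(a) Almost surely, $\max_{n\le t}D_z(n)\le(1+o(1))\log\log t$.

(b) For fixed $\kappa\in(0,1)$, the variables $\max_{\kappa T\le n\le2T}D_z(n)$, $T\ge1$, are tight.

(c) For $\lambda\in(0,1)$ and $t\ge2$, $\ \mathbb P(\Lambda_t(p)\ge y)\le C_\lambda(\log t)^{|X||U|}e^{-\lambda y}$.

**Lemma 7.** Let $\omega=\max_\Theta g-\min_\Theta g$. At $t=\tau_k$,
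$$g(p)-g(\theta_k)\le\frac{\Lambda_t(p)}{\alpha(t)},\qquad n_z(t)\,\|\theta_k(z)-p(z)\|_1^2\le8\Lambda_t(p)+4\omega\alpha(t).$$

The next lemma says that every long sample contains a moment at which it is strongly misleading. It is an almost sure relative of the theorem of Darling and Erdős (1956).

**Lemma 8.** Let $q$ and $q+\epsilon v$ be distinct positive distributions, with $\epsilon>0$. Let $Y_1,Y_2,\dots$ be i.i.d. with law $q$, and set
$$V(n)=\max_{0\le s\le\epsilon}\sum_{i\le n}\log\Big(1+s\frac{v(Y_i)}{q(Y_i)}\Big).$$
Fix $\eta\in(0,1)$. Almost surely, for every large $N$ there is $n\le N/2$ such that $V(n')\ge(1-\eta)\log\log N$ for all $n'\in[n,n+m]$.

The last lemma concerns a reward $r(x)$ that depends only on the state, with ordered values $r_1\le\dots\le r_{|X|}$. For a positive stochastic matrix $P$, let $J_P$ and $h_P$ be its average reward and relative value. Write $P\ll P'$ if $r+Ph_{P'}<J_{P'}+h_{P'}$ in every coordinate.

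**Lemma 9.** If $r_2<J_P<J_{P'}<r_{|X|-1}$, there are positive stochastic matrices $Q_0,\dots,Q_4$ with $P\ll Q_0\ll\dots\ll Q_4\ll P'$.

## 5. Long-Term Average Analysis

**Theorem 10.** Let $g=J^\star$, $\alpha(t)=o(t)$ and $p\in\mathcal M$.

(a) If $c>c^\star(p)$, RBMLE is self-optimizing for every compact class containing $p$.

(b) If $c<c^\star(p)$, there is a compact class containing $p$ on which, with positive probability, all but finitely many episodes are suboptimal.

Both statements hold for every tie-breaking rule.

A suboptimal policy has a pair of positive advantage. Hence $\nu(\pi)\le|X|(|U|-1)-1$, and
$$c^\star(p)\le\frac{|X|(|U|-1)-1}{\Delta_{\min}(p)}.\tag{5}$$
The model in step (iii) of the proof of Theorem 14 attains this bound.

We prove the two halves of Theorem 10 for a general $g$. For $g=J^\star$, a trap $\theta\prec_\pi p$ has $g(p)-g(\theta)=\Delta(\pi)$, so part (a) is a special case of the following result.

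**Proposition 11.** Let $\alpha(t)=o(t)$. Suppose that whenever $\theta\in\Theta$ and $\theta\prec_\pi p$, we have $g(\theta)<g(p)$ and $c\,(g(p)-g(\theta))>\nu(\pi)$. Then, almost surely, only $O(\alpha(t)+\log\log t)$ episodes before $t$ are suboptimal.

**Proof.** Put $\beta(t)=\alpha(t)+\log\log t=o(t)$. By Lemmas 6(a) and 7, almost surely
$$n_z(\tau_k)\,\|\theta_k(z)-p(z)\|_1^2=O(\beta(\tau_k)).\tag{6}$$

*(i) The reward of the dominant policy stabilizes.* Among the episodes starting in $[T,2T)$, let $\sigma_T$ be a most frequently used policy. Let $t_T$ be the start of the last of these episodes that uses it. By Lemma 5, there is a deterministic $\kappa\in(0,1)$ such that $n_z(t_T)\ge\kappa T$ for all $z\in\sigma_T$ and all large $T$. By (6), the estimate at time $t_T$ is within $o(1)$ of $p$ along $\sigma_T$. Its optimal reward is therefore $J(p,\sigma_T)+o(1)$.

Let $\rho_T$ be policies with $\min_{z\in\rho_T}n_z(2T)/\beta(8T)\to\infty$ along some sequence of $T$. By (6), every episode starting in $[2T,8T]$ has $J^\star(\theta_k)\ge J(p,\rho_T)-o(1)$. There are finitely many policies, so for large $T$ in the sequence,
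$$J(p,\sigma_{T'})\ge J(p,\rho_T)\qquad\text{for all }T'\in[2T,4T].\tag{7}$$

Take $\rho_T=\sigma_T$ and iterate. This gives $J(p,\sigma_{T'})\ge J(p,\sigma_T)$ for all large $T$ and all $T'\ge2T$. Hence $J(p,\sigma_T)$ eventually equals a random constant $j$, and $\liminf_kJ^\star(\theta_k)\ge j$.

*(ii) Policies below $j$ are rare.* Suppose $J(p,\pi)<j$ and $\pi_k=\pi$ for a large $k$. Since $J(\theta_k,\pi)\ge j-o(1)$, the error $\|\theta_k(z)-p(z)\|_1$ is bounded away from zero for some $z\in\pi$. Applying (6) and Lemma 5 at the last use of $\pi$ before $t$ gives
$$N_\pi(t)=O(\beta(t))\qquad\text{whenever }J(p,\pi)<j.\tag{8}$$
It remains to show that $j=J^\star(p)$.

*(iii) A suboptimal limit produces a trap.* Choose a deterministic sequence of $T$ along which $\alpha(T)/\log\log T\to c$. By Lemma 6(b) and the Borel–Cantelli lemma, we may thin it so that almost surely
$$\max_{\kappa T\le n\le2T}D_z(n)=o(\log\log T)\qquad\text{for all }z.\tag{9}$$

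Suppose $j<J^\star(p)$. Pass to a further subsequence on which $\sigma_T$ is a fixed policy $\pi$ and the estimates at times $t_T$ converge to some $\theta\in\Theta$. Then $\theta\prec_\pi p$, and Lemma 7 gives
$$0<g(p)-g(\theta)\le\liminf\frac{\Lambda_{t_T}(p)}{\alpha(T)}.\tag{10}$$
If $c=\infty$, this contradicts Lemma 6(a). Otherwise the hypothesis gives $0<c<\infty$, and $\beta(t)=O(\log\log t)$.

*(iv) Only tied pairs contribute.* Suppose $A_{p,\pi}(z)>0$. By (2), switching $\pi$ to $z$ at one state gives a policy with reward above $j$. If $n_z(t_T)\ge\log T$ infinitely often along the subsequence, (7) applied to this policy contradicts the definition of $j$. So $n_z(t_T)=O(\log T)$.

Suppose next that $A_{p,\pi}(z)<0$, and let $\pi'$ contain $z$. If $\pi'$ also contains a pair of positive advantage, then $N_{\pi'}(t_T)=O(\log T)$ by Lemma 5. If not, $J(p,\pi')<j$ by (2), and (8) applies. So again $n_z(t_T)=O(\log T)$.

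By Lemma 6(a), the untied pairs contribute $o(\log\log T)$ to $\Lambda_{t_T}(p)$. By (9), so do the pairs of $\pi$. Each of the remaining $\nu(\pi)$ pairs contributes at most $(1+o(1))\log\log T$. Thus (10) gives $g(p)-g(\theta)\le\nu(\pi)/c$, contrary to the hypothesis. ∎

We now construct the class for part (b). Fix a trap policy $\pi$ with $\nu(\pi)\ge1$, a strict trap $\theta^0\prec_\pi p$, the vector $v$ of (3), and a small $\epsilon>0$. Let $U_x\ni\pi(x)$ be the set of tied actions at $x$. Let $F\subset\mathcal M$ consist of the models that equal $\theta^0$ on the untied pairs and satisfy
$$\theta(x,u)=p(x,u)+s_{x,u}v\quad(u\in U_x),\qquad s_{x,u}\in[0,\epsilon],\qquad\min_{u\in U_x}s_{x,u}=0\tag{11}$$
at every state $x$. The set $F$ is compact.

The average reward and relative value of $\pi$ solve the optimality equation of every model in $F$. So each such model has optimal reward $J(p,\pi)$, and its optimal policies use only tied pairs with $s_z=0$. By (2), these policies are suboptimal for $p$.

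A model in $F$ thus never uses a row on which it is wrong. It loses control only to a model with a score at least as high. This makes the algorithm carry out the "sampling to a foregone conclusion" of sequential analysis (Anscombe, 1954) on its own.

**Proposition 12.** Let $\Theta=F\cup\{p\}$, $c<\infty$ and $\Gamma=g(p)-\min_Fg$. Suppose that either $c\,\Gamma<1$, or $g$ is constant on $F$ and $c\,\Gamma<\nu(\pi)$. Then, with positive probability, $\theta_k\in F$ for all large $k$.

**Proof.** For $\theta\in F$, write
$$L_t(\theta)-L_t(p)=B_t+\sum_{z\text{ tied}}\phi_{z,t}(s_z).$$
Here $B_t$ collects the untied pairs. The function $\phi_{z,t}(s)$ is the log-likelihood ratio of $p(z)+sv$ to $p(z)$, which is concave and vanishes at $s=0$. Set $V_{z,t}=\max_{s\in[0,\epsilon]}\phi_{z,t}(s)$ and
$$W_t=\max_{\theta\in F}\Big\{L_t(\theta)-L_t(p)+\alpha(t)\big(g(\theta)-\min_Fg\big)\Big\}.$$
An episode starting at $t$ selects a model in $F$ if $W_t>\Gamma\alpha(t)$. Fix a state $x_0$ with $|U_{x_0}|\ge2$.

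*(i) An unlucky start.* Let $\bar\theta$ equal $\theta^0$ on the untied pairs and $p(z)+\epsilon v$ on all tied pairs. Every row of $\bar\theta$ differs from that of $p$.

Run the algorithm with transitions drawn from $\bar\theta$. By the strong law, there is a trajectory with constants $\kappa,C>0$ such that, at all times $t$:

- each pair $z$ contributes at least $\kappa n_z(t)-C$ to $L_t(\bar\theta)-L_t(p)$;
- the state $x_0$ has been visited at least $\kappa t-C$ times.

After adjusting the constants, on this trajectory
$$B_t\ge-C,\qquad\phi_{z,t}(s)\ge-C\ \text{ for all }z,s,\qquad W_t\ge\kappa t-C.\tag{12}$$
The second bound uses concavity. For the third, consider the most used pair at $x_0$. Set its parameter to $\epsilon$ if it is tied, and set all other parameters to zero.

Every initial segment of this trajectory has positive probability under $p$. We condition on the segment up to an episode start $t_0$, which will be taken large.

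*(ii) The score cannot fall.* Suppose all episodes starting in $[t_0,t)$ select models in $F$, where $t$ is an episode start. Then $B$ is constant on $[t_0,t]$. During each episode, the likelihood ratio of the selected model to $p$ is unchanged. Since $\alpha$ is nondecreasing, $W$ is nondecreasing along the episode starts in $[t_0,t]$.

If $g$ is constant on $F$, the maximization separates over states:
$$W_t=B_t+\sum_xS_{x,t},\qquad S_{x,t}=\sum_{u\in U_x}V_{(x,u),t}-\min_{u\in U_x}V_{(x,u),t}.$$
The same argument shows that each $S_x$ is nondecreasing. Also, the action selected at $x$ has parameter zero in a maximizer, so it minimizes $V_{(x,u),t}$ over $U_x$.

*(iii) The score grows.* Fix a small $\eta>0$. Consider the event that:

- for every $T\ge t_0$, each state is visited at least $p_{\min}T/2$ times in $[t_0,t_0+T)$;
- for every tied pair, the unused part of its tape satisfies the conclusion of Lemma 8 for all $N\ge\lfloor p_{\min}t_0/(2|U|)\rfloor$.

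By Azuma's inequality and Lemma 8, its conditional probability tends to one as $t_0\to\infty$.

On this event, take $t>2t_0$ as in (ii) and fix a state $x$. Some $u\in U_x$ has received at least $N=\lfloor p_{\min}(t-t_0)/(2|U|)\rfloor$ samples since $t_0$. Take $n$ from Lemma 8. The episode that draws new sample number $n+m+1$ starts with a new-sample count in $[n,n+m]$. By (12), at its start
$$V_{(x,u)}\ge(1-\eta)\log\log N-C.$$

For $x=x_0$, the class $F$ contains the models whose only nonzero parameter is $s_{x_0,u}$. So (ii) gives
$$W_t\ge(1-\eta)\log\log t-O(1).\tag{13}$$
If $g$ is constant on $F$, the selected action is a minimizer, so at that moment $S_x\ge(|U_x|-1)V_{(x,u)}$. Using (ii) and summing over $x$ gives
$$W_t\ge\nu(\pi)(1-\eta)\log\log t-O(1).\tag{14}$$
The $O(1)$ terms do not depend on $t_0$.

*(iv) Induction.* Take $\eta$ small and then $t_0$ large. For $t\le2t_0$, (12) and (ii) give $W_t\ge\kappa t_0-C>\Gamma\alpha(t)$. For $t>2t_0$, the inequality $W_t>\Gamma\alpha(t)$ follows from (13) or (14) and the hypothesis. So the episode starting at $t$ also selects a model in $F$. ∎

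Theorem 10(b) follows by choosing $\pi$ to attain $c^\star(p)$, since $J^\star$ is constant on $F$ and $\Gamma=\Delta(\pi)$. This proof also applies with $m=1$, so updating at every step does not prevent the failure.

## 6. Regret Analysis

Logarithmic regret requires a larger weight, and the ties no longer affect the threshold.

**Theorem 13.** Let $g=J^\star$, $\alpha(t)=a\log(t+1)$ with $a>0$, and $p\in\mathcal M$.

(a) If $a>a^\star(p)$, then $R(T)=O(\log T)$ for every compact class containing $p$. In particular, $a>1/\Delta_{\min}(p)$ suffices.

(b) If $a<a^\star(p)$, then $R(T)\le T^{1-a/a^\star(p)+o(1)}$ for every such class, with equality for a class of two models.

**Proof.** A suboptimal episode uses a pair of negative $A_{p,\pi^\star}$ with probability at least $p_{\min}$. So by (4), $R(T)$ is comparable to the expected number of suboptimal episodes, up to an additive constant.

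*(i) Upper bound.* Fix $d>0$ with $d\,a^\star(p)<1$. Consider the $(\theta,\pi)$ for which $\theta\in\Theta$, $J^\star(\theta)\ge J^\star(p)-d$, and $\pi$ is optimal for $\theta$ but not for $p$. They form a compact set. On it $\theta^\pi\ne p^\pi$, since otherwise $\pi$ would be a trap policy with $\Delta(\pi)\le d$. Hence $\max_{z\in\pi}\|\theta(z)-p(z)\|_1$ is bounded away from zero on this set.

By Lemma 7, a suboptimal episode with $\tau_k\le T$ and $\Lambda_{\tau_k}(p)\le d\alpha(\tau_k)$ therefore has a pair $z\in\pi_k$ with $n_z(\tau_k)\le C\log T$. Lemma 5 bounds the expected number of these episodes, and Lemma 6(c) handles the others. For every $\lambda\in(0,1)$,
$$R(T)\le C\log T+C\sum_{t=2}^T(\log t)^{|X||U|}\,t^{-\lambda ad}.$$
In case (a) we can choose $\lambda ad>1$. In case (b), let $\lambda d$ approach $1/a^\star(p)$.

*(ii) Lower bound.* We use a change of measure as in Lai and Robbins (1985). Let $\pi$ attain $a^\star(p)$, let $\theta\prec_\pi p$ be a strict trap, and take $\Theta=\{p,\theta\}$.

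The ratio $\ell_t=L_t(\theta)-L_t(p)$ changes only in episodes that select $p$. Such an episode starts with $\ell_t\le\alpha(t)\Delta(\pi)$. Hence, on every trajectory,
$$\ell_{T+1}\le\alpha(T)\Delta(\pi)+C.\tag{15}$$

Every optimal policy of $p$ contains a pair on which $\theta$ and $p$ differ, because $J^\star(\theta)<J^\star(p)$. If transitions are drawn from $\theta$, Lemma 5 and the strong law show that $\ell$ grows at least linearly in the number of episodes selecting $p$. By (15), that number is almost surely $O(\log T)$.

Let $E$ be the event that at least half of the episodes up to $T$ use $\pi$. Then $\mathbb P_\theta(E)\to1$, and for large $T$,
$$\mathbb P_p(E)=\mathbb E_\theta\big[e^{-\ell_{T+1}}\mathbf 1_E\big]\ge\kappa T^{-a\Delta(\pi)}$$
with a constant $\kappa>0$. Therefore $R(T)=\Omega(T^{1-a/a^\star(p)})$. ∎

## 7. Analysis of the Bias Function

In this section the reward is a nonconstant function $r(x)$ of the state. Call $(\alpha,g)$ *universal* if the algorithm is self-optimizing for every compact $\Theta\subset\mathcal M$, every $p\in\Theta$ and every tie-breaking rule. Call a continuous $g$ *admissible* if $\theta\prec p$ always implies $g(\theta)<g(p)$.

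**Theorem 14.** The pair $(\alpha,g)$ is universal if and only if
$$g\text{ is admissible},\qquad\alpha(t)=o(t),\qquad\limsup_{t\to\infty}\frac{\alpha(t)}{\log\log t}=\infty.$$

**Proof.** Sufficiency is Proposition 11. For necessity, let $q$ be the uniform distribution on $X$, and define $v$ by (3) with $h=r$.

*(i) Admissibility.* Suppose $\theta\prec_\pi p$ and $g(\theta)\ge g(p)$. Take $\Theta=\{\theta,p\}$ and break ties toward $\theta$ and $\pi$. The two likelihoods remain equal, and $\pi$ is used forever.

*(ii) Sublinear growth.* Fix a pair $(x_0,u_0)$. Let the model $M(s,s')$ have row $q-sv$ at this pair, row $q-s'v$ at the other actions of $x_0$, and row $q$ elsewhere. A policy that uses row $q-sv$ at $x_0$ earns
$$qr+\frac{s\,q(x_0)\,|vr|}{1+s\,v(x_0)},$$
which increases with $s$. For small $0<\sigma<\sigma'$ we have $M(0,0)\prec M(0,\sigma)\prec M(\sigma',\sigma)$. Letting $\sigma'\downarrow\sigma$ shows that
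$$\gamma:=g(M(\sigma,\sigma))-g(M(0,0))>0.$$

Put $s_i=i\sigma/N$. Let $p_i=M(s_i,s_{i+1})$ for even $i$ and $p_i=M(s_{i+1},s_i)$ for odd $i$. For large $N$, continuity gives $g(p_N)-g(p_0)\ge\gamma/2$. So some $i<N$ has $g(p_{i+1})-g(p_i)\ge\gamma/(2N)$.

Take $p=p_i$ and $\Theta=\{p_i,p_{i+1}\}$. Every optimal policy of $p_{i+1}$ is suboptimal for $p_i$. The rows of the two models differ by $O(1/N)$, so almost surely
$$L_t(p_i)-L_t(p_{i+1})\le Ct/N^2+o(t),$$
with $C$ independent of $N$. Suppose $\alpha(T)\ge\eta T$ for some $\eta>0$ and infinitely many $T$, and take $N>4C/(\eta\gamma)$. Then $p_{i+1}$ is selected throughout infinitely many intervals $[T,2T]$, so the algorithm is not self-optimizing.

*(iii) The iterated logarithm.* Suppose $c<\infty$. Let $p$ have row $q-\epsilon v$ at one pair and row $q$ elsewhere, and let $\pi$ avoid that pair. Then $h=r$, $\Delta(\pi)=\Delta_{\min}(p)$ and
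$$\nu(\pi)=|X|(|U|-1)-1\ge1.$$
Form $F$ from the strict trap whose rows outside $\pi$ are $q+\epsilon v$. As $\epsilon\to0$, both $p$ and $F$ approach the uniform model, so $\Gamma\to0$. Proposition 12 then applies. ∎

Admissibility compares only models that share a closed loop, so it appears to leave much freedom. The next theorem shows that it essentially determines $g$ on the interval
$$I=\{j:r_2<j<r_{|X|-1}\}.$$
For a positive stochastic matrix $P$, let $G(P)$ be the value of $g$ at the model in which every action has transition matrix $P$.

**Theorem 15.**

(a) If $g$ is admissible, there is a continuous, strictly increasing $f$ on $I$ such that $G(P)=f(J_P)$ whenever $J_P\in I$, and
$$f\big(J^\star(p)-\Delta_{\min}(p)\big)<g(p)\le f\big(J^\star(p)\big).\tag{16}$$
Each inequality holds whenever its argument is defined and lies in $I$.

(b) Conversely, a continuous $g$ is admissible if it satisfies (16) throughout $\mathcal M$ for some nondecreasing $f$. Thus (16) characterizes admissibility when the largest and smallest rewards each occur in at least two states.

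(c) If $j\in(r_1,r_{|X|})$ satisfies $j>r_{|X|-1}$ or $j<r_2$, there is an admissible $g$ for which $G$ is not constant on $\{P:J_P=j\}$.

**Proof.** *(a)* Let $\pi^\star$ be optimal and $\pi$ suboptimal for $p$. We first show that
$$G(p^\pi)<g(p)\le G(p^{\pi^\star}).\tag{17}$$
The model in which every action has matrix $p^\pi$ is a trap for $p$. This gives the first inequality. For the second, give every action the matrix $p^{\pi^\star}$, and then slightly improve one row outside $\pi^\star$. This is possible because $r$, and hence the relative value, is not constant. The model $p$ is a trap for the resulting model. Now let the improvement tend to zero.

If $P\ll P'$, apply (17) to the model in which one action has matrix $P$ and the others have $P'$. This gives $G(P)<G(P')$. By Lemma 9, $G(P)<G(P')$ whenever $J_P<J_{P'}$ and both lie in $I$.

Every $P'$ is a limit of matrices with larger average reward. By continuity, $G$ is therefore constant on each level set of $J_P$ in $I$. This defines a strictly increasing $f$. Restricting to matrices with identical rows shows that $f$ is continuous, and (17) becomes (16).

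*(b)* If $\theta\prec p$, then $J^\star(\theta)\le J^\star(p)-\Delta_{\min}(p)$. Hence $g(\theta)\le f(J^\star(\theta))<g(p)$.

*(c)* Let $H(\theta)>0$ be the span, $\max h-\min h$, of the optimal relative value of $\theta$. It is continuous in $\theta$. We claim that both of the following are admissible:
$$g_+=J^\star+\frac{(J^\star-r_{|X|-1})_+}{H},\qquad g_-=J^\star-\frac{(r_2-J^\star)_+}{H}.$$

Let $\theta\prec_\pi p$ and $P=p^\pi$. Let $(J,h)$ and $(J',h')$ solve the optimality equations of $\theta$ and $p$. Then
$$J<J',\qquad h=r-J+Ph,\qquad h'\ge r-J'+Ph'.$$

For $g_+$, put $b=r_{|X|-1}$. Only the case $J>b$ needs proof. A maximizer of a relative value has reward above the average. So the unique state $y$ of largest reward maximizes both $h$ and $h'$. Run the chain $P$ from $x$ until the hitting time $\tau$ of $y$. Since $r\le b$ before $\tau$,
$$h'(y)-h'(x)\le\mathbb E_x\sum_{t<\tau}\big(J'-r(x(t))\big)\le\frac{J'-b}{J-b}\,\big(h(y)-h(x)\big).$$
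Thus $(J'-b)/H(p)\ge(J-b)/H(\theta)$, and $g_+(p)>g_+(\theta)$.

For $g_-$, put $b=r_2$. Only the case $J'<b$ needs proof. The unique state $y$ of smallest reward minimizes both $h$ and $h'$, and the same stopping argument gives
$$h'(x)-h'(y)\ge\frac{b-J'}{b-J}\,\big(h(x)-h(y)\big).$$
Thus $(b-J')/H(p)\le(b-J)/H(\theta)$, and $g_-(p)>g_-(\theta)$.

Finally, averaging $P$ with the identity matrix preserves $J_P$ and doubles the span of $h_P$. So $g_+$ or $g_-$ varies on the level set $\{P:J_P=j\}$. ∎

The slack in (16) is real. Let $J^{(2)}(\theta)$ be the second largest of the values $J(\theta,\pi)$, counted with multiplicity. By (b), $\lambda J^\star+(1-\lambda)J^{(2)}$ is admissible for every $\lambda\in(0,1]$. The bias $g_+$ favors a small span, as does the regularizer of Bartlett and Tewari (2009).

**Corollary 16.** If $I$ is nonempty, no admissible bias is concave, or even quasiconcave.

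**Proof.** Here $|X|\ge4$. Choose distinct positive distributions $\mu,\mu'$ with $\mu r=\mu'r=j\in I$, and let $\bar\mu$ be their midpoint. Let $P$ and $P'$ have all rows equal to $\mu$ and $\mu'$, respectively.

For a matrix $E$ with zero row sums, the derivative of the average reward in direction $E$ is $\mu Er$ at $P$ and $\bar\mu Er$ at $(P+P')/2$. Since $Er$ can be any vector, we can choose $E$ with $\mu Er>0>\bar\mu Er$. For small $\epsilon>0$, the matrices $P+\epsilon E$ and $P'$ have average reward at least $j$, while their midpoint has less. Theorem 15(a) completes the proof. ∎

## 8. Concluding Remarks

The bias in RBMLE was introduced to offset the preference of maximum likelihood for models of low reward. On an infinite class it must also offset the evidence that the controller creates by choosing when to stop sampling. Each tied action adds $\log\log t$ to that evidence, and this determines the critical weight. The form of the bias is constrained as well. On the interval $I$, a bias that works on every class is a reward bias up to one policy gap, and it cannot be concave.

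The thresholds here are worst cases over the classes containing $p$, so a particular class may need less bias. We have not decided the boundary cases $c=c^\star(p)$ and $a=a^\star(p)$. It also remains open whether the failure in Theorem 10(b) can occur on a convex class, and what replaces Theorem 15 when rewards depend on actions or some transitions are forbidden.

## References

R. Agrawal. Finite-sample concentration of the multinomial in relative entropy. *IEEE Trans. Inform. Theory*, 66(10), 2020.

F. J. Anscombe. Fixed-sample-size analysis of sequential observations. *Biometrics*, 10, 1954.

K. Banihashem, M. Hajiaghayi, S. Shin, and A. Slivkins. Bandit social learning: Exploration under myopic behavior. arXiv:2302.07425, 2023.

P. L. Bartlett and A. Tewari. REGAL: A regularization based algorithm for reinforcement learning in weakly communicating MDPs. *UAI*, 2009.

V. S. Borkar. The Kumar–Becker–Lin scheme revisited. *J. Optim. Theory Appl.*, 66(2), 1990.

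V. Borkar and P. Varaiya. Adaptive control of Markov chains, I: Finite parameter set. *IEEE Trans. Automat. Control*, 24(6), 1979.

D. A. Darling and P. Erdős. A limit theorem for the maximum of normalized sums of independent random variables. *Duke Math. J.*, 23, 1956.

Y.-H. Hung, P.-C. Hsieh, X. Liu, and P. R. Kumar. Reward-biased maximum likelihood estimation for linear stochastic bandits. arXiv:2010.04091, 2020.

P. R. Kumar and A. Becker. A new family of optimal adaptive controllers for Markov chains. *IEEE Trans. Automat. Control*, 27(1), 1982.

P. R. Kumar and W. Lin. Optimal adaptive controllers for unknown Markov chains. *IEEE Trans. Automat. Control*, 27(4), 1982.

T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*, 6(1), 1985.

X. Liu, P.-C. Hsieh, Y.-H. Hung, A. Bhattacharya, and P. R. Kumar. Exploration through reward biasing: Reward-biased maximum likelihood estimation for stochastic multi-armed bandits. *ICML*, 2020.

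Z. Liu et al. Maximize to explore: One objective function fusing estimation, planning, and exploration. *NeurIPS*, 2023.

P. Mandl. Estimation and control in Markov chains. *Adv. Appl. Probab.*, 6, 1974.

T. Manole and A. Ramdas. Martingale methods for sequential estimation of convex functionals and divergences. *IEEE Trans. Inform. Theory*, 69(7), 2023.

A. Mete, R. Singh, X. Liu, and P. R. Kumar. Reward biased maximum likelihood estimation for reinforcement learning. *L4DC*, 2021. arXiv:2011.07738.

A. Mete, R. Singh, and P. R. Kumar. Augmented RBMLE-UCB approach for adaptive control of linear quadratic systems. arXiv:2201.10542, 2022.

A. Mete, S. A. Sheikh, T.-H. Lin, D. Kalathil, and P. R. Kumar. Optimistic world models: Efficient exploration in model-based deep reinforcement learning. arXiv:2602.10044, 2026.

A. Slivkins, Y. Xu, and S. Zuo. Greedy algorithm for structured bandits: A sharp characterization of asymptotic success / failure. arXiv:2503.04010, 2025.

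## Appendix A. Proof of Lemma 5

Given the past, the second state of an episode equals any prescribed $x$ with probability at least $p_{\min}$. So an episode with $z\in\pi_k$ uses $z$ with conditional probability at least $p_{\min}$. The first claim follows from Lévy's conditional Borel–Cantelli lemma in its ratio form. For the second, at most $n+1$ of the episodes in question can actually use $z$. Take expectations. ∎

## Appendix B. Proof of Lemma 6

We use the reverse martingale method of Manole and Ramdas (2023). The sequence $\hat p_{z,n}$ is a reverse martingale, and $q\mapsto\exp(\lambda n_0KL(q,p(z)))$ is convex. Doob's inequality and Lemma 17 give, for $\lambda\in(0,1)$ and $\rho>1$,
$$\mathbb P\Big(\max_{n_0\le n\le\rho n_0}D_z(n)\ge y\Big)\le(1-\lambda)^{-(|X|-1)}e^{-\lambda y/\rho}.\tag{18}$$
This proves (b).

For (a), apply (18) with $n_0=\lceil\rho^i\rceil$ and $y=(1+\eta)\log i$. Choose $\lambda$ and $\rho$ so that $\lambda(1+\eta)>\rho$, and use the Borel–Cantelli lemma.

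For (c), fix $\lambda<\lambda'<1$. A union bound over the same blocks, with the parameters in (18) close enough to one, gives
$$\mathbb P\Big(\max_{n\le t}D_z(n)\ge y\Big)\le C(\log t)e^{-\lambda'y}.$$
Hence $\mathbb E\exp(\lambda\max_{n\le t}D_z(n))\le C\log t$. The tapes are independent and $\Lambda_t(p)\le\sum_z\max_{n\le t}D_z(n)$, so Markov's inequality gives (c). ∎

## Appendix C. Proof of Lemma 7

Since $\theta_k$ maximizes (1) and $p\in\Theta$,
$$0\le\Lambda_t(\theta_k)\le\Lambda_t(p)+\alpha(t)\big(g(\theta_k)-g(p)\big).$$
This gives the first bound, and also $\Lambda_t(\theta_k)\le\Lambda_t(p)+\omega\alpha(t)$. By the triangle inequality and Pinsker's inequality,
$$n_z(t)\,\|\theta_k(z)-p(z)\|_1^2\le4\Lambda_t(\theta_k)+4\Lambda_t(p).\qquad∎$$

## Appendix D. Proof of Lemma 8

The variables $\xi_i=v(Y_i)/q(Y_i)$ are bounded, with mean zero and variance $\sigma^2>0$. Let $\Sigma_n$ be their partial sums. Choose a small $\delta>0$ and a large integer $K$ so that
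$$\rho:=\sqrt{(1-\delta)(1-1/K)}-\sqrt{2/K}>\sqrt{1-\eta}.$$
Put $n_j=K^j$. The events
$$E_j=\Big\{\Sigma_{n_j}-\Sigma_{n_{j-1}}\ge\sigma\sqrt{2(1-\delta)(n_j-n_{j-1})\log j}\Big\}$$
are independent. By the Berry–Esseen theorem, $\mathbb P(E_j)=j^{-1+\delta+o(1)}$. The probability that no $E_j$ with $l/2\le j\le l$ occurs is at most $\exp(-l^{\delta+o(1)})$, which is summable in $l$.

The law of the iterated logarithm gives $\Sigma_{n_{j-1}}\ge-2\sigma\sqrt{n_{j-1}\log j}$ for all large $j$. So almost surely, for every large $l$, some $j\in[l/2,l]$ satisfies
$$\Sigma_{n_j}\ge\rho\sigma\sqrt{2n_j\log j}.$$

Take $l=\lfloor\log_KN\rfloor-1$ and $n=n_j\le N/2$. Put $s=\rho\sqrt{2\log j/(\sigma^2n)}$, which tends to zero. By the strong law for $\xi_i^2$,
$$\sum_{i\le n}\log(1+s\xi_i)\ge s\Sigma_n-(1+o(1))\frac{s^2n\sigma^2}2\ge(\rho^2-o(1))\log j.$$
Up to $m$ further terms change the sum by $o(1)$. Since $\log j\sim\log\log N$, the lemma follows. ∎

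## Appendix E. Proof of Lemma 9

Consider a vector $w\in\mathbb R^X$ and a level $j$ that is not a value of $r$. Call a state $x$ *high* if $r(x)>j$, and *low* otherwise. Say that $y$ *supports* $x$ in $(j,w)$ if $w(x)+j-r(x)$ lies strictly between $w(x)$ and $w(y)$.

*(i) One step.* Suppose that $j'>j$ and $w'\ge w$, and that every state has a support $y$ in $(j,w)$ with $w'(y)=w(y)$. We claim that some positive stochastic matrix $Q$ satisfies
$$r+Qw=j+w,\qquad r+Qw'<j'+w'.\tag{19}$$

The equation has a stochastic solution $Q^{(0)}$ whose row $x$ is concentrated on $x$ and its support. For $d=w'-w$ we have $Q^{(0)}d\le d$, so $r+Q^{(0)}w'\le j+w'$. The equation also has a positive solution, because each $w(x)+j-r(x)$ lies strictly between $\min w$ and $\max w$. Mixing a small amount of that solution into $Q^{(0)}$ gives (19).

*(ii) Five steps.* Write $(J,h)$ and $(J',h')$ for the average rewards and relative values of $P$ and $P'$. Let $y^+,y^-$ be a maximizer and a minimizer of $h$, and let $\bar y^+,\bar y^-$ be those of $h'$. Since $P$ is positive and $h$ is not constant,
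$$h(y^-)<h(x)+J-r(x)<h(y^+)\qquad\text{for all }x.\tag{20}$$
The same holds for $(J',h')$ and $\bar y^\pm$. In particular, $r(y^-)<J<r(y^+)$ and $r(\bar y^-)<J'<r(\bar y^+)$.

Choose levels $J<j_0<\dots<j_4<j_5=J'$. Take $j_0,j_1,j_2$ so close to $J$, and $j_3,j_4$ so close to $J'$, that (20) and its analogue persist and no reward lies in $(J,j_2]$ or $[j_3,J')$.

At least two states have reward above $J'$, and at least two have reward below $J$. So we may choose $x^+\ne\bar y^+$ with $r(x^+)>J'$, and $x^-\ne\bar y^-$ with $r(x^-)<J$. The four states $x^\pm,\bar y^\pm$ are distinct.

Let $M$ be large. Starting from $w_0=h$, define $w_1,\dots,w_5$ by the table below. Its last two columns give supports in $(j_i,w_i)$ that the step does not move.

| $i$ | From $w_i$ to $w_{i+1}$ | Support of high states | Support of low states |
|---|---|---|---|
| 0 | raise all high states except $y^+$ to $M$ | $y^-$ | $y^+$ |
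| 1 | raise $y^+$ to $M$ | $y^-$ | any high state other than $y^+$ |
| 2 | raise every $x\ne x^\pm$ to $2M+h'(x)$ | $x^-$ | $x^+$ |
| 3 | raise $x^+$ to $2M+h'(x^+)$ | $x^-$ | $\bar y^+$ |
| 4 | raise $x^-$ to $2M+h'(x^-)$ | $\bar y^-$ | $\bar y^+$ |

Each support relation holds either by (20) or its analogue, or because the two heights differ by at least $M-O(1)$ in the required direction. Step (i) now gives matrices $Q_0,\dots,Q_4$, where $Q_i$ has average reward $j_i$ and relative value $w_i$.

By (19), $Q_i\ll Q_{i+1}$ for $i<4$. Also $Q_4\ll P'$, since $w_5=h'+2M$. Finally $P\ll Q_0$, since $w_0=h$ and $j_0>J$. ∎

## Appendix F. Auxiliary Result

**Lemma 17 (Agrawal, 2020).** Let $\hat q_n$ be the empirical distribution of $n$ i.i.d. samples from a distribution $q$ on $k$ points. For $0\le\lambda<1$,
$$\mathbb E\exp\big(\lambda n\,KL(\hat q_n,q)\big)\le(1-\lambda)^{-(k-1)}.$$
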